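# Dynamic Learning of Correlated Patient Response Types: A Discontinuation Rule for Arbitrary Dependence Within Drug Classes

Claude

*Autonomous unpublished manuscript*

## A Dependent Risky Arms

In this section, we remove the independence assumption from the multi-arm model of Negoescu, Bimpikis, Brandeau & Iancu (2018). Their Theorem 2 computes the Gittins index of a treatment to which a patient may or may not respond, and it implies that treatment should end once every belief has reached its single-arm threshold. The argument needs independent response types, although the failure of one drug is usually informative about similar drugs. We show that the same discontinuation rule is exactly optimal under *every* joint distribution of responses within a drug class, for any number of drugs, and with type-dependent stopping events. Section B gives the entire optimal policy and its value for three families of dependent priors, and Section C delimits both results by counterexamples.

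Arm 0 is safe, and arms $1,\dots,n$ are risky. We write $\theta_i=1$ if arm $i$ is good and $\theta_i=0$ if it is bad. The vector $\theta$ has prior $\pi$ on $\{0,1\}^n$, with marginals $p_i$. Let $\xi_i\in\{G_i,B_i\}$ label the type of arm $i$, and let $\xi_0=0$. While in use, an arm with label $\xi$ generates:

- Brownian rewards with drift $\mu_\xi$ and volatility $\sigma$;
- life events at rate $\lambda_\xi$, each worth $-D$;
- a stopping event at rate $\eta_\xi\ge0$, which ends the problem with reward $V_\xi$.

These processes are independent given $\theta$. For a discount rate $r>0$, set
$$\rho_\xi \overset{\text{def}}{=} r+\eta_\xi,\qquad A_\xi\overset{\text{def}}{=}\frac{\mu_\xi-D\lambda_\xi+\eta_\xi V_\xi}{\rho_\xi},$$
so that $A_\xi$ is the value of using the arm forever.

Following Mandelbaum (1987), a policy specifies the nondecreasing amounts of time $T_i(t)\ge 0$ given to the arms by time $t$, with $\sum_iT_i(t)=t$. The event $\{T_i(t)\le s_i\ \forall i\}$ must be determined by the first $s_i$ time units of observations on each arm $i$. This includes all fractional allocations. The decision maker (DM) obtains
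$$v(\pi)\overset{\text{def}}{=}\sup_T\ \mathbb E\int_0^\infty e^{-\sum_k\rho_{\xi_k}T_k(t)}\sum_{i=0}^n\rho_{\xi_i}A_{\xi_i}\,dT_i(t).\tag{1}$$

**Assumption 1.** *For each risky arm, $A_{B_i}<A_0<A_{G_i}$, $\mu_{G_i}\ne\mu_{B_i}$, and $\lambda_{G_i}=e^{h_i}\lambda_{B_i}$ for some $h_i\ge0$.*

Apart from ties with $A_0$, the multi-arm model of Negoescu et al. is the case where $h_i=0$, $\eta\equiv0$, and $\pi$ is a product measure.

Let $\delta_i=(\mu_{G_i}-\mu_{B_i})/\sigma$ and $\beta_i=-\delta_i^2/2-(\lambda_{G_i}-\lambda_{B_i})-(\eta_{G_i}-\eta_{B_i})$. Let $\nu_i$ be the unique positive root of
$$\tfrac12\delta_i^2\nu^2-\beta_i\nu+\lambda_{B_i}(e^{-h_i\nu}-1)=\rho_{B_i},\tag{2}$$
and define the index
$$\mathcal G_i(p)\overset{\text{def}}{=}\frac{(1+\nu_i)\,p\,A_{G_i}+\nu_i(1-p)A_{B_i}}{\nu_i+p}.\tag{3}$$
Without stopping events, (3) is the inverse of the known single-arm threshold of Bolton & Harris (1999) and Cohen & Solan (2013). Equation (9c) of Negoescu et al. is an instance of that threshold.

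**Assumption 2.** *The risky arms are partitioned into classes. Arms in one class share the values $(\nu_i,A_{G_i},A_{B_i})$, and the type vectors of different classes are independent.*

The joint law within a class is unrestricted. Classes with one arm each give the independent model, with arbitrarily different arms.

Existing index theorems do not apply here. They require independent arms (Kaspi & Mandelbaum 1995, Noba et al. 2026) or conditionally independent filtrations (Wang 2023). For dependent binary types, Feldman (1962) and Rodman (1978) prove that myopic play is optimal under special priors, such as exactly one good arm, with no safe arm. Klein & Rady (2011) study a game with two negatively correlated arms and conclusive signals. For general clusters of dependent arms, Pandey et al. (2007) and Brown & Smith (2013) work with dynamic programs over the joint state of a cluster, and with approximations and bounds. We know of no earlier exact discontinuation rule for an unrestricted joint prior. Our main result provides one.

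**Theorem 1.** *Under Assumptions 1 and 2, using the safe arm forever is optimal if and only if $\mathcal G_i(p_i)\le A_0$ for every $i$. Equivalently,*
$$v(\pi)=A_0\iff p_i\le\frac{\nu_i(A_0-A_{B_i})}{\nu_i(A_0-A_{B_i})+(1+\nu_i)(A_{G_i}-A_0)}\quad\text{for all } i.$$

All proofs are in Section D. Posteriors inherit Assumption 2, so the rule applies after every history.

The "if" direction is the substance of the theorem. Under dependence, trying one drug also teaches the DM about all the others in its class, and one might expect this to justify treating below the single-arm threshold. It never does. The belief about a class of $k$ drugs has $2^k-1$ free parameters, but only its largest marginal matters for discontinuation.

The proof rewrites the single-arm value as a function of a relative entropy. Evaluated at the relative entropy between the *joint* prior and the *joint* posterior, the same function bounds the value of every policy. This resembles the way Burkholder (1991) carries scalar martingale inequalities to Hilbert space.

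The argument also gives a two-sided test when there is no class structure at all.

**Corollary 1.** *Let Assumption 1 hold and let $\pi$ be any prior. Define $\bar{\mathcal G}$ by (3) with parameters $\min_i\nu_i$, $\max_iA_{G_i}$ and $\max_iA_{B_i}$. Then $v(\pi)>A_0$ if $\max_i\mathcal G_i(p_i)>A_0$, and $v(\pi)=A_0$ if $\max_i\bar{\mathcal G}(p_i)\le A_0$.*

## B Optimal Treatment Selection

In this section, we ask which drug to use before discontinuation. An *index policy* evaluates (3) at the current marginal posteriors. At almost every time, it uses one risky arm with the largest index if that index exceeds $A_0$, and otherwise it uses the safe arm.

For a class $c$ with prior $\pi_c$, let
$$F_c(\ell)\overset{\text{def}}{=}\sum_\theta\pi_c(\theta)e^{\ell\cdot\theta},\qquad \pi_c^\ell(\theta)\overset{\text{def}}{=}\frac{\pi_c(\theta)e^{\ell\cdot\theta}}{F_c(\ell)}.$$
Let $Y_i(t)$ and $N_i(t)$ be the Brownian reward and the number of life events in the first $t$ time units on arm $i$, and put
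$$X_i(t)\overset{\text{def}}{=}\frac{\delta_i}{\sigma}\big(Y_i(t)-\mu_{B_i}t\big)+h_iN_i(t)+\beta_it.$$
This is the log-likelihood ratio of good against bad, including the information that no stopping event has occurred. The posterior at time $t$ is therefore $\pi_c^\ell$, with $\ell_i=X_i(T_i(t))$.

Write $|u|=\sum_iu_i$. For $m\ge A_0$, let $a_c(m)=\mathcal G_c^{-1}(\min\{m,A_{G_c}\})$, and define
$$u^c(m,\ell)\overset{\text{def}}{=}\arg\min_{u\ge0}\big\{\log F_c(\ell-u)+a_c(m)|u|\big\},\tag{4a}$$
$$\Phi_c(m,\ell)\overset{\text{def}}{=}e^{-\nu_c|u^c(m,\ell)|}\,F_c\big(\ell-u^c(m,\ell)\big).\tag{4b}$$
When $\pi_c$ has full support, (4a) is a strictly convex problem with a unique solution.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose each class prior has full support and satisfies one of the following conditions:*

*(a) the class has at most three arms;*

*(b) $\pi_c(\theta)=\gamma(|\theta|)\prod_ix_i^{\theta_i}$ for some positive $\gamma(\cdot)$ and $x_i$;*

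*(c) the types are pairwise nonpositively correlated under every $\pi_c^\ell$.*

*Then there is an optimal index policy, and with $\bar m=\max_iA_{G_i}$,*
$$v(\pi)=\bar m-\int_{A_0}^{\bar m}\prod_c\Phi_c(m,0)\,dm.\tag{5}$$

Condition (b) includes every exchangeable prior with full support. It also includes the logistic random-effects model, in which responses are independent with log-odds $\zeta+b_i$ given a patient effect $\zeta$ of arbitrary distribution. Condition (c) describes drugs that suit different subgroups of patients.

The product form in (5), and the argument that combines the classes, come from Whittle (1980). The work lies in solving a single class. There, we show that the solutions of the static problems (4a) are nested, so that one policy can follow all of them. Nestedness plays the same role in optimal search (Stone 1975) and in Gaussian information acquisition (Liang et al. 2022).

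The policy requires no dynamic program:

1. Offline, solve the scalar equation (2) once per class.
2. During treatment, track $\ell_i=X_i(T_i(t))$ and the marginals $p_i=\partial_i\log F_c(\ell)$.
3. Use a drug with the largest $\mathcal G_i(p_i)$, and discontinue once no index exceeds $A_0$.

## C Limits of Marginal Indices

In this section, we show that three natural extensions of these results are false.

**Proposition 1.**

*(i) There is a class of four identical arms, with a full-support prior, for which every index policy is strictly suboptimal.*

*(ii) There are two dependent arms with different index functions such that $\mathcal G_i(p_i)\le A_0$ for both, yet $v(\pi)>A_0$.*

*(iii) There are two identical dependent arms with $\lambda_G<\lambda_B$ such that neither is worth trying alone, yet $v(\pi)>A_0$.*

By (i), the bound of three arms in Theorem 2(a) is sharp. For general priors, the marginals determine when to stop, but the largest marginal need not identify the right drug. By (ii), the common index function within a class cannot simply be dropped.

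Part (iii) concerns life events that are bad news, as in the single-arm model of Negoescu et al. Our theorems do not cover such events, and Theorem 1 fails for them. The example uses negative dependence, and we leave the positively dependent case open.

## D Proofs

**Note:** We define $F$ and $\pi^\ell$ from the full prior as in Section B, and write $\partial_j=\partial/\partial\ell_j$. Let $\mathcal C_j$ be the set of functions $H\ge0$ for which $e^{-\ell_j}H$ is nonincreasing in $\ell_j$. It contains $\partial_jF$ and $F-\partial_jF$. It is closed under translations and under nonnegative mixtures whose weights do not depend on $\ell_j$. Define
$$\mathcal H_jW\overset{\text{def}}{=}(\nu_j+\partial_j)W-\nu_jA_{B_j}(F-\partial_jF)-(1+\nu_j)A_{G_j}\partial_jF.$$
Within one class we drop subscripts and use *normalized units*, in which $A_B=0$ and $A_G=1$. This loses nothing, because $W=A_BF+(A_G-A_B)w$ gives
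$$\mathcal H_jW=(A_G-A_B)\big[(\nu+\partial_j)w-(1+\nu)\partial_jF\big].$$
In these units, a safe value $m$ and its threshold $a$ are related by $m=(1+\nu)a/(\nu+a)$.

We use three standard facts.

- *Optional sampling* (Kurtz 1980, Mandelbaum 1987). Given $\theta$, a product of martingales of distinct arms, evaluated at $T(t)$, is a martingale in $t$. Hence likelihood ratios can be evaluated at $T(t)$. Also, the time-changed Brownian parts are orthogonal with brackets $T_i$, and the event counts have compensators $\lambda_{\xi_i}T_i$ and no common jumps.

- *Sensitivity.* Consider a smooth function with positive definite Hessian, depending smoothly on parameters. Its minimizer over a fixed polytope is locally Lipschitz in the parameters, and the envelope theorem gives the derivatives of the minimum.

- *First passage* (Bertoin 1996, Theorem VII.1). Since $X_i$ has no negative jumps, $\tau_i(u)=\inf\{t:X_i(t)\le-u\}$ is, given $\theta_i$, the left-continuous version of a possibly killed subordinator. For a bad arm, its Laplace exponent is the inverse of the left side of (2). It has no drift under either type, because $\delta_i\ne0$.

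As $X_i(\tau_i(u))=-u$, a change of measure handles the good type, and we obtain
$$\mathbb E\big[e^{-\rho_{\xi_i}\tau_i(u)}\,\big|\,\theta\big]=e^{-(\nu_i+\theta_i)u}.\tag{6}$$

**Lemma 1.** *Let Assumption 1 hold. Suppose $W$ has locally bounded partial derivatives everywhere, $W\ge A_0F$, and $\mathcal H_jW\in\mathcal C_j$ for all $j$. Then $F(\ell)\,v(\pi^\ell)\le W(\ell)$ for all $\ell$.*

*Proof of Lemma 1.* Adding a constant $C$ to every $A_\xi$, and $CF$ to $W$, we may assume that all $A_\xi\ge0$. We may also assume that $W$ is smooth. Indeed, convolve each coordinate with a smooth probability density $\varphi$ supported near zero, shifted so that $\int e^{-y}\varphi(y)dy=1$. This fixes $F$ and $\partial_jF$, preserves the hypotheses, and approximates $W$ pointwise.

Let $Q$ be the law under which all arms are bad. Fix $j$ and suppress it. Under $Q$, the generator of $X_j$ is
$$\mathcal Lg=\tfrac12\delta^2g''+\beta g'+\lambda_B\big(g(\cdot+h)-g\big).$$
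By (2), we have the Wiener–Hopf type factorization $\rho_B-\mathcal L=\mathcal M(\nu+\partial)$, where
$$\mathcal Mg=(\tfrac12\delta^2\nu-\beta)g-\tfrac12\delta^2g'-\lambda_B\int_0^he^{-\nu(h-y)}g(\cdot+y)\,dy.$$
Applying it to $1$ and to $e^{\ell_j}$ gives $\mathcal M1=\rho_B/\nu$ and $\mathcal Me^{\ell_j}=\rho_Ge^{\ell_j}/(1+\nu)$. A smooth $H\in\mathcal C_j$ satisfies $H'\le H$ and $H(\cdot+y)\le e^yH$ for $y\ge0$. Thus $\mathcal MH\ge\rho_GH/(1+\nu)\ge0$. With
$$R_j=\rho_{B_j}A_{B_j}(F-\partial_jF)+\rho_{G_j}A_{G_j}\partial_jF,\qquad R_0=\rho_0A_0F,$$
it follows that
$$(\rho_{B_j}-\mathcal L_j)W-R_j=\mathcal M\mathcal H_jW\ge0,\qquad \rho_0W-R_0\ge0.$$

Fix a policy. Let $\ell_t=\ell+(X_i(T_i(t)))_i$ and $\Gamma_t=\rho_0T_0(t)+\sum_{i\ge1}\rho_{B_i}T_i(t)$. By Itô's formula,
$$e^{-\Gamma_t}W(\ell_t)+\sum_{i=0}^n\int_0^te^{-\Gamma_s}R_i(\ell_s)\,dT_i(s)$$
is a nonnegative local supermartingale under $Q$. So the $Q$-expectation of the sum of integrals over $[0,\infty)$ is at most $W(\ell)$. Changing measure for each $\theta$ shows that this expectation is $F(\ell)$ times the policy's payoff in (1) under $\pi^\ell$. □

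*Proof of Theorem 1.* Suppose the DM uses arm $i$ until $\tau_i(u)$ and then the safe arm. By (6), the payoff is
$$A_0+p_i(A_{G_i}-A_0)(1-e^{-(1+\nu_i)u})+(1-p_i)(A_{B_i}-A_0)(1-e^{-\nu_iu}).\tag{7}$$
Its derivative at $u=0$ is $(\nu_i+p_i)(\mathcal G_i(p_i)-A_0)$. This proves the "only if" direction, for any prior.

For the converse, first consider one class in normalized units. Let $m\in(0,1)$ be the safe value and $a$ its threshold, and assume all marginals are at most $a$.

**Step 1: The single-arm value as a function of entropy.** Let $\mathrm{kl}(b,q)$ be the relative entropy of Bernoulli($b$) with respect to Bernoulli($q$). For $x\ge1$, set
$$S=1-a+ax,\qquad \hat p=\frac{ax}{S},\qquad K=\log S-a\log x=\mathrm{kl}(a,\hat p).$$
Since $dK/d\log x=\hat p-a$, the map $x\mapsto K$ is a bijection onto $[0,\infty)$. Define
$$\Psi(K)=\hat p+(m-a)\frac{x^{-\nu}}{S},\qquad \chi(x)=\frac{x-x^{-\nu}}{x-1},\qquad\omega(x)=-2x\chi'(x).$$
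Primes on $\Psi$ refer to $K$. Differentiating $\Psi$ with respect to $\log x$ gives
$$(\nu+\hat p)\Psi+(\hat p-a)\Psi'=(1+\nu)\hat p.\tag{8}$$
Substituting $\hat p-a=a(1-a)(x-1)/S$ and $m-a=a(1-a)/(\nu+a)$, we get
$$\Psi+\Psi'=\chi,\qquad S\Psi'=\chi-mx^{-\nu},\qquad 2(\hat p-a)(\Psi'+\Psi'')=-\omega.\tag{9}$$
We also have
$$(x-1)\omega=2\big(\chi-(1+\nu)x^{-\nu}\big),\qquad 0\le\omega\le\nu\chi,\qquad (1+\nu)x^{-\nu}\le\chi\le1+\nu.\tag{10}$$
The identity in (10) follows by differentiating $(x-1)\chi$. Since $\chi-1$ is a chord slope of the concave function $-x^{-\nu}$, $\chi$ decreases from $\chi(1)=1+\nu$. This gives $\omega\ge0$ and both bounds on $\chi$. Finally, with $x=e^{2y}$, the function $x^{\nu/2}\chi=\sinh((1+\nu)y)/\sinh y$ is increasing, which gives $\omega\le\nu\chi$.

In particular, $\Psi$ is continuously differentiable on $[0,\infty)$, with $\Psi(0)=m$ and $\Psi'>0$.

**Step 2: The candidate bound.** Let
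$$K(\ell)=\log F(\ell)-\sum_ip_i\ell_i,$$
which is the relative entropy of $\pi$ with respect to $\pi^\ell$. Put $w=F\,\Psi(K(\ell))$. From now on, $x$, $S$ and $\hat p$ are the values that correspond to $K(\ell)$.

Fix an arm $j$, with prior marginal $b=p_j\le a$ and posterior marginal $q=\partial_j\log F$. Then
$$\partial_jK=q-b,\qquad\partial_jq=q(1-q).$$
Passing to a marginal cannot increase relative entropy, so $\mathrm{kl}(b,q)\le\mathrm{kl}(a,\hat p)$. For $K>0$, the tangent inequality at $(a,\hat p)$ for the jointly convex function $\mathrm{kl}$ therefore gives
$$0\ge(a-b)\log x+\frac{S(x-1)}{x}(q-\hat p).$$
Since $x\log x\ge x-1$, we conclude that
$$\hat p-q\ge\frac{a-b}{S}\ge0.\tag{11}$$
This also holds when $K=0$, where $q=b$, $\hat p=a$ and $S=1$.

**Step 3: Nonnegativity.** We have $\mathcal H_jw=Fg$, where
$$g=(\nu+q)\Psi+(q-b)\Psi'-(1+\nu)q.$$
Subtracting (8) gives
$$g=(1+\nu-\chi)(\hat p-q)+(a-b)\Psi'\ge0.$$

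**Step 4: Monotonicity.** For $K>0$,
$$\partial_jg=q(1-q)(\Psi+\Psi'-1-\nu)+(q-b)\big[(\nu+q)\Psi'+(q-b)\Psi''\big].$$
Hence $(1-\partial_j)(Fg)=F[(1-q)g-\partial_jg]=F\,J(q,b)$, where
$$J(q,b)=\nu(1-q)\Psi-\big[b(1-b)+\nu(q-b)\big]\Psi'-(q-b)^2(\Psi'+\Psi'').$$
Hold $K$ fixed. Then $J$ is a convex quadratic in $(q,b)$, because $\Psi'\ge0$ and $\Psi'+\Psi''\le0$. At $(q,b)=(\hat p,a)$, the expressions for $g$ and $\partial_jg$ vanish, by (8) and its derivative in $\log x$. Thus $J(\hat p,a)=0$. By (9), the partial derivatives there are
$$J_q=\omega-\nu\chi\le0,\qquad J_b=(2a-1+\nu)\Psi'-\omega.$$
Convexity, followed by (11), (9) and (10), yields
$$\begin{aligned}
J(q,b)&\ge(\nu\chi-\omega)(\hat p-q)+\big[\omega-(2a-1+\nu)\Psi'\big](a-b)\\
&\ge\frac{a-b}{S}\Big[\nu\chi+a(x-1)\omega-(2a-1+\nu)(\chi-mx^{-\nu})\Big]\\
&=\frac{a-b}{S}\Big[\chi-(1+\nu)m\,x^{-\nu}\Big]\ \ge\ 0.
\end{aligned}$$
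The equality uses $a(1+\nu)=m(\nu+a)$.

If $b>0$, then $K$ is strictly convex in $\ell_j$, so it vanishes at most once on each line in that direction. As $Fg$ is continuous, $Fg\in\mathcal C_j$. If $b=0$, then $Fg\ge0$ does not depend on $\ell_j$, and the same conclusion holds.

**Step 5: Several classes.** Let $\Psi_c$, $K_c$ and $m_c$ be the objects above for class $c$. With $F=\prod_cF_c$, put
$$W=F\Big[A_0+\sum_c(A_{G_c}-A_{B_c})\big(\Psi_c(K_c)-m_c\big)\Big]\ge A_0F.$$
For $j$ in class $c$, the function $\mathcal H_jW$ is a combination of $F_cg$ and $(\nu_c+\partial_j)F_c$. The coefficients are nonnegative and do not depend on $\ell_j$, so $\mathcal H_jW\in\mathcal C_j$. Lemma 1 gives $v(\pi)\le W(0)=A_0$. □

*Proof of Corollary 1.* The first claim follows from (7). For the second, replace each $A_{G_i}$ and $A_{B_i}$ in (1) by the corresponding maximum, which can only raise the value. Normalize, and construct $w=F\Psi(K)$ for all arms together, using $\nu=\min_i\nu_i$. Then
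$$\mathcal H_jw=Fg+(\nu_j-\nu)(w-\partial_jF),$$
and $Fg\in\mathcal C_j$ as before. Also $w-\partial_jF=F(\Psi-q)\ge0$, since $\Psi\ge\hat p\ge q$. By (8), (9) and (11),
$$\frac{(1-\partial_j)(w-\partial_jF)}{F}=(1+\nu)(\Psi-\hat p)+\chi(\hat p-q)-(a-b)\Psi'\ge\frac{a-b}{S}\,mx^{-\nu}\ge0.$$
So $\mathcal H_jw\in\mathcal C_j$, and Lemma 1 applies. □

**Lemma 2.** *Let $\pi_c$ have full support. Under some $\pi_c^\ell$, let $I$ be a nonempty set of arms with a common mean $p$ and covariance matrix $\Sigma$.*

*(i) Under condition (a), (b) or (c) of Theorem 2, $\Sigma^{-1}\mathbf 1\ge0$.*

*(ii) Let $j\notin I$ have mean $q\le p$, and let $\Pi$ be the $L^2$ projection of $\theta_j$ on the affine hull of $\{\theta_i:i\in I\}$. If $|I|\le3$ or (b) holds, then $\mathbb E[\Pi(1-\theta_j)]\ge0$.*

*Proof of Lemma 2.* Full support makes $\Sigma$ positive definite.

Under (b), the difference between the means of arms $i$ and $k$ is a positive multiple of $x_ie^{\ell_i}-x_ke^{\ell_k}$. The law is therefore invariant under permutations of $I$. So $\mathbf 1$ is an eigenvector of $\Sigma$, and $\Pi$ is the average of the $\theta_i$. Both claims follow.

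Under (c), $\Sigma$ is positive definite with nonpositive off-diagonal entries. Its inverse is thus entrywise nonnegative, which gives (i).

Now let $|I|\le3$. Weights proportional to $\Sigma^{-1}\mathbf 1$ give the point of the affine hull nearest to $0$ in $L^2$. All $\theta_i$ have the same norm, so this point is their circumcenter. Binary variables satisfy $(\theta_i-\theta_k)(\theta_{i'}-\theta_k)\ge0$, so the triangle has no obtuse angle. Such a triangle contains its circumcenter, as does a segment or a point. This proves (i).

For (ii), write $\Pi=\sum_Ib_i\theta_i$ with $\sum_Ib_i=1$. Put $d_i=|\theta_i-\theta_j|$ and $L=\sum_Ib_id_i$. Then
$$2\,\mathbb E[\Pi(1-\theta_j)]=p-q+\mathbb EL,$$
so it suffices to show $\mathbb EL\ge0$. Since $\theta_i-\theta_j=(1-2\theta_j)d_i$, the normal equations read $\mathbb E[d_iL]=\mathbb E[L^2]$ for $i\in I$. There are three cases.

- If no $b_i$ is negative, then $L\ge0$.
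- If only $b_k$ is negative, then $\mathbb EL=\mathbb E[L^2]+\mathbb E[(1-d_k)L]\ge0$.
- If two are negative, say $b_2$ and $b_3$, then $L\ge1$ when $d_1=1$, and $L\le0$ when $d_1=0$. By full support, $\mathbb E[(d_1-d_2)L]>0$, contradicting the normal equations. □

**Lemma 3.** *Consider a class whose prior has full support, and which has at most four arms or satisfies (b) or (c). In normalized units, there are functions $w^m(\ell)$, $m>0$, continuously differentiable in $\ell$, such that $w^m=mF$ for $m\ge1$, $\partial_mw^m=\Phi(m,\cdot)$, and $\mathcal H_jw^m\in\mathcal C_j$ for all $j$.*

*Proof of Lemma 3.* For $m\ge1$, we have $\Phi=F$ and
$$\mathcal H_j(mF)=\nu m(F-\partial_jF)+(1+\nu)(m-1)\partial_jF\in\mathcal C_j.$$
For $m\le1$ with threshold $a$, represent the safe arm by the constant $\theta_0\equiv a$, and set
$$f(s,\ell)=\min\big\{e^{-au_0}F(\ell-u):\ u_0\ge0,\ u\ge0,\ u_0+|u|=s\big\},$$
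$$w^m(\ell)=(1+\nu)\Big[F(\ell)-\nu\int_0^\infty e^{-\nu s}f(s,\ell)\,ds\Big].$$
At $m=1$ we have $f=e^{-s}F$, so $w^1=F$.

Let $\bar u$ solve (4a). By convexity, the minimizer defining $f$ has $u_0=(s-|\bar u|)^+$, and it has $u=\bar u$ when $s\ge|\bar u|$. Since $\partial_af=-u_0f$, integration gives
$$\partial_aw^m=\frac{\nu(1+\nu)}{(\nu+a)^2}\,\Phi=\frac{dm}{da}\,\Phi.$$
Thus $\partial_mw^m=\Phi$.

For $s>0$, take expectations under $\pi^{\ell-u}$ at the minimizer. Let $q=\mathbb E\theta_j$, $p=\max_{i\ge0}\mathbb E\theta_i$, and $I=\{i\ge0:u_i>0\}$. By optimality, every $i\in I$ has mean $p$. Rescaling $(u_0,u)$ to the unit simplex, the envelope theorem gives $\partial_sf=-pf$ and $\partial_jf=qf$. Hence $w^m$ is continuously differentiable. Moreover, $F=\int_0^\infty e^{-\nu s}(\nu+p)f\,ds$, and so
$$\mathcal H_jw^m=\nu(1+\nu)\int_0^\infty e^{-\nu s}f\,(p-q)\,ds.\tag{12}$$

It remains to show that $G=f(p-q)\ge0$ lies in $\mathcal C_j$ for each $s$. Both $G$ and the minimizer are locally Lipschitz in $\ell_j$. It therefore suffices to prove $(1-\partial_j)G\ge0$ where both are differentiable. If $p=q$, then $G$ is at its minimum value $0$, and the claim holds.

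Otherwise $j\notin I$. The derivatives $\partial_ju_i$ vanish outside $I$ and sum to zero. Put
$$Z=\sum_{i\in I}(\partial_ju_i)\theta_i,\qquad U=\theta_j-Z.$$
For any function $\phi$ of the types, $\partial_j(f\,\mathbb E\phi)=f\,\mathbb E[\phi U]$. The means in $I$ remain equal nearby, so $\mathbb EZ=0$ and $\mathbb E[ZU]=0$. For any affine combination $M$ of $\{\theta_i:i\in I\}$, we have $G=f\,\mathbb E[M-\theta_j]$ nearby, and thus
$$(1-\partial_j)G=f\,\mathbb E\big[(M-\theta_j)(1-U)\big].\tag{13}$$

Suppose first that $0\notin I$, and that the class has at most four arms or satisfies (b). Take $M=\Pi$. Since $\Pi-\theta_j$ is orthogonal to $Z$, the expectation in (13) equals $\mathbb E[\Pi(1-\theta_j)]$. This is nonnegative by Lemma 2(ii).

In the remaining cases, take $M=\theta_0$ if $0\in I$. If $0\notin I$ and (c) holds, give $M$ the nonnegative weights proportional to $\Sigma^{-1}\mathbf 1$. In both cases, $\mathbb E[MZ]=0$ and $\mathbb E[M\theta_j]\le pq$. Also $\mathbb E[\theta_jU]=\mathbb E[U^2]\ge q^2$. The expectation in (13) is therefore at least
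$$p-q-pq+q^2=(p-q)(1-q)\ge0.\qquad\square$$

*Proof of Theorem 2.* **Step 1: Nestedness.** At the solution of (4a), all marginals of $\pi_c^{\ell-u}$ are at most $a=a_c(m)$, with equality on $I=\{i:u_i>0\}$. The solution is Lipschitz in $a\in[a_c(A_0),1]$. Wherever it is differentiable, its derivative is zero outside $I$ and equals $-\Sigma^{-1}\mathbf 1$ on $I$. By Lemma 2(i), $u^c(m,\ell)$ is nonincreasing in $m$, and so $\Phi_c$ is nondecreasing in $m$. At $m=\bar m$, we have $u^c=0$ and $\Phi_c=F_c$.

**Step 2: Upper bound.** Let
$$W=\bar mF-\int_{A_0}^{\bar m}\prod_c\Phi_c(m,\cdot)\,dm.$$
Since $\Phi_c\le F_c$, we have $W\ge A_0F$. Fix a class $c$, and let $W_c^m$ be the function of Lemma 3 in the original units. With $\Lambda(m)=\prod_{c'\ne c}\Phi_{c'}(m,\cdot)$, integration by parts gives
$$W=W_c^{A_0}\Lambda(A_0)+\int_{A_0}^{\bar m}W_c^m\,d\Lambda(m).$$
This is a nonnegative mixture of the $W_c^m$. Its weights do not depend on the coordinates of class $c$, and their total is $\prod_{c'\ne c}F_{c'}$. For $j$ in class $c$, $\partial_jW$ is therefore locally bounded, and $\mathcal H_jW$ is the same mixture of functions in $\mathcal C_j$. Lemma 1 gives $v(\pi)\le W(0)$, which is the right side of (5).

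**Step 3: The policy.** Let $u(m)$ collect the vectors $u^c(m,0)$. Give the instant $t$ on the clock of risky arm $i$ the priority
$$m_i(t)=\min\big\{m\in[A_0,\bar m]:\ \tau_i(u_i(m))\le t\big\}.$$
Give every instant of the safe arm priority $A_0$. Serve instants in decreasing order of priority, breaking ties by lowest arm number and then by time.

Each $m_i$ is nonincreasing, right-continuous and adapted to arm $i$. Given $(s_i)$, the first instant $(i,s_i)$ that the schedule reaches is identified by the values $m_k(s_k)$, and everything served earlier lies in the ranges $[0,s_k]$. The schedule is therefore a policy.

Once all priorities above $m$ have been served, arm $i$ has been used for time $\tau_i(u_i(m))$, and the state is $\ell=-u(m)$. The $\tau_i$ have no drift, so almost all time on risky arms is spent within jumps of the maps $m\mapsto\tau_i(u_i(m))$. Given $\theta$, these maps are independent and have no fixed discontinuities. Almost surely, they have no common jump and no jump at $A_0$.

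During a jump of arm $i$ at level $m>A_0$, the state is $-u(m)+ye_i$ with $y\ge0$. Since $u_i>0$ just below $m$, continuity shows that at $y=0$ arm $i$ has index $m$, and no index is larger. Raising $y$ raises $p_i$ and leaves other classes unchanged. For $k$ in the same class,
$$p_i-p_k\ \propto\ e^y\,\pi^{-u(m)}(\theta_i=1,\theta_k=0)-\pi^{-u(m)}(\theta_i=0,\theta_k=1),$$
which stays nonnegative. When the safe arm is reached, all indices are at most $A_0$. So this is an index policy.

**Step 4: Its payoff.** A jump of length $t\le\infty$ on arm $i$ pays $A_{\xi_i}(1-e^{-\rho_{\xi_i}t})$, times the discount accumulated before it. By (6), the integral of $1-e^{-\rho_{\xi_i}t}$ against the Lévy measure of $\tau_i$ on $(0,\infty]$ is $\nu_i+\theta_i$. Let $E_\theta(m)=\exp\{-\sum_k(\nu_k+\theta_k)u_k(m)\}$. By the compensation formula for Poisson random measures, the payoff given $\theta$ is
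$$A_0E_\theta(A_0)+\int_{A_0}^{\bar m}E_\theta(m)\sum_i(\nu_i+\theta_i)A_{\xi_i}\,|u_i'(m)|\,dm.$$
Now average over $\theta$. Write $\Phi(m)=\prod_c\Phi_c(m,0)$, and let $p_i(m)$ be the marginals of $\pi^{-u(m)}$. The integrand becomes
$$\Phi(m)\sum_i\big(\nu_i+p_i(m)\big)\,\mathcal G_i(p_i(m))\,|u_i'(m)|=m\,\Phi'(m),$$
because $\mathcal G_i(p_i(m))=m$ whenever $u_i(m)>0$. The payoff is thus $A_0\Phi(A_0)+\int_{A_0}^{\bar m}m\,\Phi'(m)\,dm$. Integrating by parts gives (5). □

*Proof of Proposition 1.* **(i)** Use normalized units. Let $\theta_4$ be Bernoulli($1/2$). Let $\theta_1,\theta_2,\theta_3$ be copies of $\theta_4$, each flipped independently with probability $\epsilon=1/10$. All marginals equal $1/2$.

At $\ell=-(t,t,t,0)$, with $z=e^{-t}$, the difference $p_1-p_4$ has the sign of
$$z(1-\epsilon+\epsilon z)^2-\big(\epsilon+(1-\epsilon)z\big)^2.$$
This vanishes at $z=1$, where its derivative is $4\epsilon-1<0$. So $p_1>p_4$ on some interval $0<t\le t_0$. Choose $A_0$ so that its threshold is the value of $p_1$ at $t_0$.

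By the optimality conditions, the solutions of (4a) at $\ell=0$ have the form $(t,t,t,0)$ and are nested. Steps 3 and 4 above need nestedness only at $\ell=0$, so their policy earns $w(0)$, where $w=w^{A_0}$. Lemma 3 gives $w=F-\int_{A_0}^1\Phi\,dm\ge A_0F$. Hence Lemmas 1 and 3 give $F(\ell)v(\pi^\ell)\le w(\ell)$ for all $\ell$.

Now consider the prior $\pi^{ye_4}$. Let $v_1(y)$ be $F(ye_4)$ times the payoff of that same policy. Then $v_1$ is smooth, and $v_1(y)\le w(ye_4)$ for all real $y$, with equality at $0$. So $v_1'(0)=\partial_4w(0)$.

For $y>0$, arm 4 has the strictly largest index, and this index exceeds $A_0$, until time $\tau_4(y)$. Every index policy uses arm 4 until then. By (6) and the strong Markov property, its payoff times $F(ye_4)$ is at most
$$v_2(y)=\tfrac12(e^y-e^{-\nu y})+e^{-\nu y}w(0).$$
We have $v_1(0)=v_2(0)$ and $v_1'(0)-v_2'(0)=\mathcal H_4w(0)$. This is positive by (12), since $p>q$ for $s\ge3t_0$. So $v_1(y)>v_2(y)$ for small $y>0$.

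**(ii)** Take $r=\sigma=1$, $\mu_0=0$, and no life or stopping events. Let
$$(\mu_{B_1},\mu_{G_1})=(-\tfrac12,\tfrac12),\qquad(\mu_{B_2},\mu_{G_2})=(-\tfrac45,\tfrac15).$$
Let exactly one arm be good, with $p_1=1/3$. Then $\nu_1=\nu_2=1$, and both indices equal $A_0=0$.

Use arm 2 for time $\tau_2(u)$, then arm 1 for time $\tau_1(u)$, and then the safe arm. With $z=e^{-u}$, (6) gives the payoff
$$\tfrac13\big[-\tfrac45(1-z)+\tfrac z2(1-z^2)\big]+\tfrac23\big[\tfrac15(1-z^2)-\tfrac{z^2}2(1-z)\big]=\frac{(1-z)^2(5z-4)}{30}.$$
This is positive for $4/5<z<1$.

**(iii)** Take two identical arms with $\mu_G\ne\mu_B$, $A_B<A_G$, $\lambda_G=0<\lambda_B=\lambda$, and no stopping events. Let exactly one be good, each with probability $1/2$.

A life event on a risky arm reveals that it is bad. If the continuation value is then $C$, we may treat the event as a stopping event with $\eta_B=\lambda$ and $V_B=C-D$. This replaces $A_B$ by $(rA_B+\lambda C)/(r+\lambda)$. Let $g(C)$ be the resulting index (3) at $p=1/2$. It is continuous and strictly increasing, with $g(A_B)>A_B$ and $g(A_G)<A_G$. Choose $A_0\in(A_B,A_G)$ with $g(A_0)=A_0$.

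With one risky arm available, the best continuation is $C=A_0$, and Theorem 1 shows that the value is $A_0$. With both available, a life event identifies the other arm as good, so $C=A_G$ is attainable. Since $g(A_G)>A_0$, the payoff (7) then exceeds $A_0$ for small $u>0$. □
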